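# ONE SQUARE, ONE AVERAGE: A SHORT CONVERGENCE PROOF FOR ORBIVFL UNDER THE PL CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Asynchronous Vertical Federated Learning (VFL) hides communication delay by performing several local updates on stale and noisy embeddings. The OrbiVFL convergence theorem shows that such training approaches a residual loss gap at a linear rate. It assumes smoothness, the Polyak–Łojasiewicz (PL) condition, unbiased batch gradients of bounded variance, Lipschitz update maps, and mean-square bounds on staleness and embedding noise. However, its five-step proof controls the errors through four separate norm inequalities. We present a **two-step proof** that completes one square and applies one weighted Cauchy–Schwarz inequality. Under the same assumptions, it gives the same contraction factor and extends the step-size range from $\eta\le1/(4LQ)$ to $\eta<1/(LQ)$, where $L$ is the smoothness constant and $Q$ is the number of local updates. It also lowers the coefficient of the staleness-and-noise term from $5/2$ to $1$, the smallest universal constant these assumptions allow.

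## 1 INTRODUCTION

In VFL, several parties hold different features of the same examples and train one model by exchanging embeddings and gradients. Because waiting for these messages is expensive, asynchronous systems keep computing with older information (Chen et al., 2020; Liu et al., 2025). OrbiVFL (Anonymous, 2026) performs $Q$ local updates per exchanged batch and adds Gaussian noise to the embeddings. Its Theorem 1 bounds the resulting expected loss gap for smooth PL objectives.

However, two features keep this theorem from being a direct instance of the basic analysis of stochastic gradient descent (SGD). (i) The errors from staleness and embedding noise may be biased and may depend on the current batch, and they are bounded only in unconditional mean square. (ii) The sampling noise cannot be treated as one more arbitrary error, since its contribution must keep a factor of $\eta$. The existing proof bounds the errors, averages them, expands the descent inequality, and then estimates the cross terms and coefficients one at a time.

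We avoid that expansion. Once the descent inequality is written as a difference of two squares, the whole update sits inside a single norm. One convex combination then separates the batch gradient from all the errors at once. Our main contributions are as follows:

- We give a self-contained two-step proof of the OrbiVFL theorem under its original assumptions, restated in Appendix B.
- The same proof covers every $0<\eta<1/(LQ)$. On the original step-size range, it reduces both residual terms.
- We show by an example with $Q=1$ that the staleness-and-noise coefficient cannot be replaced by a smaller universal constant under those assumptions.

## 2 RELATED WORK

**Gradient methods under the PL condition.** Linear convergence under this condition goes back to Polyak (1963). Karimi et al. (2016) give short proofs for many methods, and their retrospective treats unbiased SGD with bounded variance (Karimi et al., 2026, Appendix C). The closest precursor of our first step is Lemma 2.1 of Friedlander & Schmidt (2012), which bounds a step of length $1/L$ by the squared gradient error minus the squared gradient. We reuse this difference of squares. However, their lemma charges all errors equally, so it does not by itself give the factor $\eta$ on the sampling variance.

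**Biased and perturbed SGD.** The closest earlier bound is Theorem 6 of Ajalloeian & Stich (2020), which has the same three-term form. It assumes that the bias is a pointwise bounded function of the current iterate, and the authors note that delayed gradients fall outside this model. Demidovich et al. (2023) weaken the moment conditions, and Hu et al. (2017) handle adversarial errors through semidefinite programs. Kong et al. (2026) study perturbed forward and backward passes under the PL condition, while Berahas et al. (2026) survey inexact oracles through common descent inequalities.

**Proof techniques.** Each of our tools is standard. Weighted splitting of a squared norm is routine in error-feedback analyses (Stich & Karimireddy, 2019). A variance factor of the form $1/(1-L\cdot\text{step})$ appears in the analysis of Lan (2012). Subtracting the fixed point of a recursion follows Bottou et al. (2018). Our contribution is the arrangement: splitting *before* expanding, with weights that make every further norm estimate unnecessary.

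## 3 BACKGROUND

Let $\Theta$ be the vector of all top- and bottom-model parameters, and let $\mathcal F$ be the training loss, with finite infimum $\mathcal F^\star$. Training is divided into *groups* of $Q$ local updates. Group $r$ moves the reference parameters from $\Theta_r$ to $\Theta_{r+1}$ along directions $u_{r,0},\dots,u_{r,Q-1}$, each with step size $\eta$. These directions approximate the fresh batch gradient $g_r$, whose conditional variance is at most $\sigma_g^2$. We write

$$
\Delta_r=\mathbb E[\mathcal F(\Theta_r)-\mathcal F^\star],\qquad
\lambda=L\eta Q,\qquad
S=L^2\eta^2G^2(\tau+Q-1)^2+\kappa^2p\,\sigma_{\rm dp}^2 .
$$

The two summands of $S$ measure staleness and embedding noise. Under the assumptions in Appendix B, the OrbiVFL theorem states that, for $0<\eta\le1/(4LQ)$ and $R\ge1$,

$$
\Delta_R\le(1-\mu\eta Q)^R\Delta_0+\frac{L\eta Q\,\sigma_g^2}{\mu}+\frac{5S}{2\mu}. \tag{1}
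$$

## 4 METHOD

### 4.1 Proof Overview

Let $a=\nabla\mathcal F(\Theta_r)$. Smoothness bounds $2L$ times the change in loss by $\|a-L\eta\sum_ju_{r,j}\|^2-\|a\|^2$. The vector in the first norm is $a-\lambda g_r$ plus $2Q$ error terms, one for staleness and one for embedding noise at each local step.

We give $a-\lambda g_r$ the weight $1-\lambda$ and share the remaining weight $\lambda$ equally among the errors. Since $a-\lambda g_r$ has conditional mean $(1-\lambda)a$, this choice leaves exactly $-\lambda\|a\|^2$, which is the descent needed for the rate in Eq. 1. No inner product involving an error term is ever formed, so correlations with the batch play no role.

### 4.2 Convergence Analysis

Under the same assumptions as Eq. 1, for every $0<\eta<1/(LQ)$ and $R\ge1$,

$$
\Delta_R\le\rho^R\Delta_0+(1-\rho^R)\,C,\qquad
\rho=1-\mu\eta Q,\qquad
C=\frac{\lambda\sigma_g^2}{2\mu(1-\lambda)}+\frac S\mu. \tag{2}
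$$

This implies Eq. 1. Appendix B gives the full proof, and Appendix C shows that the coefficient of $S/\mu$ is optimal.

## 5 COMPARISON OF PROOFS

**Baselines.** The only earlier proof of Eq. 1 that we know is the original one. Its four norm inequalities separate staleness from noise, average over local steps, bound the gradient–error inner product, and separate the batch gradient from the error.

As a stronger baseline, we adapt the argument of Ajalloeian & Stich (2020). Put $e=Q^{-1}\sum_ju_{r,j}-g_r$. The first two inequalities above give $\mathbb E\|e\|^2\le2S$. Next introduce the conditional mean $\bar e$ of $e$ given the history. A third inequality bounds the expected conditional variance of $g_r+e$ by $2\sigma_g^2+2\mathbb E\|e-\bar e\|^2$. Polarization and $\lambda\le1$ then give

$$
\Delta_{r+1}\le\Delta_r-\tfrac{\eta Q}2\,\mathbb E\|a\|^2+\eta Q\left(\tfrac12\mathbb E\|\bar e\|^2+\lambda\,\mathbb E\|e-\bar e\|^2+\lambda\sigma_g^2\right).
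$$

For $\lambda\le1/2$, the two error terms sum to at most $\frac12\mathbb E\|e\|^2\le S$, and the PL condition finishes the argument.

**Overall results.** Table 1 compares the three arguments. Ours needs the fewest estimates and gives the strongest bound.

Table 1: Cost of deriving the one-group recursion, and the resulting bound. Inequalities that are assumptions are not counted.

| | Original | Adapted biased SGD | This paper |
|---|---|---|---|
| Norm inequalities | 4 | 3 | **1** |
| Coefficient estimates using the step size | 2 | 2 | **0** |
| Error split into bias and fluctuation | no | yes | no |
| Range of $\lambda$ | $\le1/4$ | $\le1/2$ | $<1$ |
| Coefficient of $\lambda\sigma_g^2/\mu$ | $1$ | $1$ | $1/(2-2\lambda)$ |
| Coefficient of $S/\mu$ | $5/2$ | $1$ | $1$ |

## 6 CONCLUSION

The OrbiVFL convergence theorem follows from one completed square and one convex combination, which also give a wider step-size range and smaller constants. Like the original, our result concerns the reference update under the stated assumptions. We do not verify those assumptions for a particular implementation.

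## AI USE STATEMENT

An AI model produced the proofs and the text of this paper.

## A MATH NOTATION

Table 2: Symbols used in the analysis.

| Symbol | Meaning |
|---|---|
| $\eta,\ Q,\ R$ | Step size, local updates per group, number of groups |
| $L,\ \mu$ | Lipschitz constant and PL constant |
| $\mathcal B_r,\ \mathscr H_r$ | Batch of group $r$ and the history before it is drawn |
| $g_r,\ \sigma_g^2$ | Fresh batch gradient at $\Theta_r$ and its variance bound |
| $U_b(c,z)$ | Update direction for batch $b$, parameter values $c$, and embedding noise $z$ |
| $c_{r,j},\ c_r^\circ$ | Parameter values actually used, and their fully fresh counterpart |
| $G,\ \tau$ | Nonnegative scale of parameter changes and initial staleness |
| $\zeta_r,\ p,\ \sigma_{\rm dp},\ \kappa$ | Embedding noise, its dimension, its scale, and the sensitivity to it |

## B CONVERGENCE ANALYSIS

The following are the assumptions of the OrbiVFL theorem. They are imposed for $0\le r<R$ and $0\le j<Q$, with $\Theta_0$ fixed.

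**The objective.** The loss has $\mathcal F^\star>-\infty$ and an $L$-Lipschitz gradient. We use smoothness only in its standard form (Nesterov, 2004, Lemma 1.2.3):

$$
\mathcal F(y)\le\mathcal F(x)+\langle\nabla\mathcal F(x),y-x\rangle+\tfrac L2\|y-x\|^2. \tag{3}
$$

The PL condition holds at the reference parameters, with $0<\mu\le L$:

$$
\|\nabla\mathcal F(\Theta_r)\|^2\ge2\mu[\mathcal F(\Theta_r)-\mathcal F^\star]. \tag{4}
$$

**The group update.** The reference parameters satisfy $\Theta_{r+1}=\Theta_r-\eta\sum_{j=0}^{Q-1}u_{r,j}$.

**Sampling.** The fresh batch gradient satisfies

$$
\mathbb E[g_r\mid\mathscr H_r]=\nabla\mathcal F(\Theta_r),\qquad
\mathbb E\big[\|g_r-\nabla\mathcal F(\Theta_r)\|^2\mid\mathscr H_r\big]\le\sigma_g^2. \tag{5}
$$

**Staleness and embedding noise.** We have $u_{r,j}=U_{\mathcal B_r}(c_{r,j},\zeta_r)$ and $g_r=U_{\mathcal B_r}(c_r^\circ,0)$, where

$$
\|U_b(c,0)-U_b(c',0)\|\le L\|c-c'\|,\qquad
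\|U_b(c,z)-U_b(c,0)\|\le\kappa\|z\|, \tag{6}
$$

$$
\mathbb E\|c_{r,j}-c_r^\circ\|^2\le\eta^2G^2(\tau+j)^2,\qquad
\mathbb E\|\zeta_r\|^2\le p\,\sigma_{\rm dp}^2. \tag{7}
$$

**Theorem 1.** *Under these assumptions, let $0<\lambda=L\eta Q<1$, and put*

$$
\rho=1-\mu\eta Q,\qquad
S=L^2\eta^2G^2(\tau+Q-1)^2+\kappa^2p\,\sigma_{\rm dp}^2,\qquad
C=\frac{\lambda\sigma_g^2}{2\mu(1-\lambda)}+\frac S\mu .
$$

*Then $\Delta_R\le\rho^R\Delta_0+(1-\rho^R)C$. In particular, Eq. 1 holds whenever $0<\eta\le1/(4LQ)$.*

*Proof.* Fix $r$ and write $a=\nabla\mathcal F(\Theta_r)$, $g=g_r$, $u_j=u_{r,j}$, and $v_j=U_{\mathcal B_r}(c_{r,j},0)$.

**Step 1: complete the square and split it once.** Cauchy–Schwarz gives $\|\sum_ix_i\|^2\le\sum_i\|x_i\|^2/w_i$ for positive weights $w_i$ that sum to one. We use the weight $1-\lambda$ once and the weight $L\eta/2$ for each of $2Q$ further terms. Starting from Eq. 3,

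$$
\begin{aligned}
2L[\mathcal F(\Theta_{r+1})-\mathcal F(\Theta_r)]
&\le\Big\|a-L\eta\sum_ju_j\Big\|^2-\|a\|^2\\
&=\Big\|(a-\lambda g)+\sum_jL\eta(g-v_j)+\sum_jL\eta(v_j-u_j)\Big\|^2-\|a\|^2\\
&\le\frac{\|a-\lambda g\|^2}{1-\lambda}-\|a\|^2+2L\eta\sum_j\big(\|g-v_j\|^2+\|v_j-u_j\|^2\big).
\end{aligned} \tag{8}
$$

**Step 2: take expectations.** By Eq. 5, $\mathbb E\|a-\lambda g\|^2\le(1-\lambda)^2\,\mathbb E\|a\|^2+\lambda^2\sigma_g^2$. By Eqs. 6 and 7, each of the $Q$ summands in Eq. 8 has expectation at most $S$. Using Eq. 4 in the last inequality,

$$
2L(\Delta_{r+1}-\Delta_r)\le-\lambda\,\mathbb E\|a\|^2+\frac{\lambda^2\sigma_g^2}{1-\lambda}+2\lambda S\le-2\mu\lambda(\Delta_r-C).
$$

That is, $\Delta_{r+1}-C\le\rho(\Delta_r-C)$. Since $\rho\ge1-\lambda>0$, iterating gives $\Delta_R-C\le\rho^R(\Delta_0-C)$, as claimed. For $\lambda\le1/4$ we have $C\le\frac{2\lambda\sigma_g^2}{3\mu}+\frac S\mu$, which yields Eq. 1. $\square$

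**Finiteness.** All expectations above are finite. Taking $y=x-\nabla\mathcal F(x)/L$ in Eq. 3 gives $\mathbb E\|a\|^2\le2L\Delta_r$, so Eq. 8 carries finiteness from $\Delta_r$ to $\Delta_{r+1}$.

**Interpreting the result.** The bound moves geometrically from $\Delta_0$ to $C$. The condition $\lambda<1$ says exactly that the batch-gradient term has positive weight in Step 1. For $\lambda\le1/2$ we still have $C\le(\lambda\sigma_g^2+S)/\mu$, so Eq. 1 itself holds on twice its original step-size range.

## C OPTIMALITY OF THE ERROR COEFFICIENT

**Proposition 2.** *For every $\alpha<1$, there is an instance of the assumptions in Appendix B with $Q=1$, $\eta=1/(4L)$, $\sigma_g=0$, and Gaussian embedding noise such that $\liminf_{R\to\infty}\Delta_R>\alpha S/\mu$.*

*Proof.* Take $\mathcal F(\Theta)=\Theta^2/2$ on $\mathbb R$ with a single batch, so that $L=\mu=1$, $g_r=\Theta_r$, and $\sigma_g=0$. Set $Q=\tau=\kappa=1$, $\eta=1/4$, $G=4$, and $\sigma_{\rm dp}^2=1/p$. Let

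$$
c_r^\circ=\Theta_r,\qquad c_{r,0}=\Theta_r+1,\qquad U(c,z)=c+\|z\|,
$$

and draw the $\zeta_r$ independently from $\mathcal N(0,I_p/p)$. All the assumptions hold, and $S/\mu=2$.

The update is $\Theta_{r+1}=\frac34\Theta_r-\frac14(1+\|\zeta_r\|)$, so $\mathbb E\Theta_R\to-(1+\mathbb E\|\zeta_0\|)$. Moreover,

$$
\big|\mathbb E\|\zeta_0\|-1\big|\le\mathbb E\big|\|\zeta_0\|^2-1\big|\le\sqrt{\operatorname{Var}\|\zeta_0\|^2}=\sqrt{2/p}.
$$

Since $\Delta_R\ge(\mathbb E\Theta_R)^2/2$, we obtain $\liminf_R\Delta_R\ge(2-\sqrt{2/p})^2/2$. This exceeds $2\alpha$ for large $p$. $\square$
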